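# A Randomized Condorcet Rule Under Which α-Clones Lose at Most α

Claude

*Autonomous unpublished manuscript*

## Abstract

Independence of clones protects a group of candidates from spoiling its own chances, provided that every voter ranks the group consecutively. Delemazure (2026) observed that for IRV, Ranked Pairs and Schulze, this protection disappears as soon as an arbitrarily small fraction $\alpha$ of the voters separate the group.

We show that the protection can be made robust while always electing Condorcet winners. Under a new randomized rule, such a group loses at most $\alpha$ in winning probability by fielding more members, whatever the size of the group and the number of candidates. The rule is anonymous, neutral, Pareto efficient, Smith efficient and independent of perfect clones. No rule that follows the majority on two candidates has a guarantee that is as good for every $\alpha$ and better for some $\alpha$. For at most $m\ge3$ candidates and $\alpha<1/(3m-6)$, we also give a deterministic, non-neutral Condorcet rule under which the group loses nothing.

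The other requirements of independence of clones cannot be made robust for any Condorcet rule. Moreover, given an unlimited supply of potential candidates, we prove an Arrow-type theorem: a Pareto efficient rule under which clones that are one swap from perfect never help a third candidate must be a random dictatorship.

## 1 Introduction

Suppose that $x$ is about to win an election, a similar candidate $y$ enters, and both lose. Preventing this *spoiler effect* is the main purpose of independence of clones (Tideman, 1987). But the axiom applies only when all voters rank $x$ and $y$ adjacently, which hardly ever happens in a large electorate.

Delemazure (2026) therefore asked what remains of the axiom when a fraction $\alpha$ of the voters disagree. He proved that its direct extension is incompatible with majority rule on two candidates, for every $\alpha>0$. He then studied a weak version, which still allows $y$ to spoil $x$ when $y$ would have lost on its own. He noted that IRV, Ranked Pairs and Schulze all admit such one-way spoilers for every $\alpha>0$, and suggested looking for randomized rules whose winning probabilities change by at most a function of $\alpha$.

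We take up the question behind this work: can a majoritarian rule keep similar candidates from harming their own side? There is reason to doubt it, since a Condorcet rule must react abruptly when a single voter reverses a close majority. Nevertheless, the following rule does so.

> Draw a ballot uniformly at random. Read it from the top, and stop as soon as no unread candidate has a majority against each of the candidates read so far. Elect the last candidate read.

We call it the *Prefix Lottery*.

### 1.1 Our contributions

In Section 3, we define the *spoiler loss* $L_f(\alpha)$ of a rule $f$. It is the largest winning probability that a group of $\alpha$-deletion clones can lose by fielding additional members. For IRV, Ranked Pairs, Schulze and maximal lotteries, it equals $1$ for every $\alpha>0$.

Section 4 contains our main result: the Prefix Lottery is a Condorcet rule with spoiler loss exactly $\alpha$, for any number of candidates. No rule that follows the majority on two candidates can improve this bound at one value of $\alpha$ without exceeding it at another. We also establish the rule's other properties and characterize its way of reading a ballot.

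In Section 5, we show that randomization is unnecessary when $\alpha<1/(3m-6)$ and there are at most $m$ candidates. This threshold is sharp for $m=3$.

An entering clone could also help its own group, harm an outsider, or help an outsider. In Section 6, we show that no Condorcet rule makes any of these three effects vanish with $\alpha$. We also show that, for Pareto efficient rules and an unlimited supply of candidates, excluding the last effect forces a random dictatorship. This holds even if we exclude it only for clones that are one swap from perfect.

### 1.2 Related Work

We use the two measures of approximate clones studied by Delemazure (2026); the deletion measure goes back to Janeczko et al. (2024). Our requirement is a one-sided, probabilistic part of Delemazure's strong axiom. It differs from his weak axiom, which we do not study.

Other approaches to spoilers restrict the newcomer or use more information. The immunity to spoilers of Holliday and Pacuit (2023) concerns newcomers that the previous winner beats. Khalaf et al. (2026) prove invariance under clones that do no better than the original in any comparison. Pierczyński and Szufa (2024) and Hays et al. (2026) use declared alliances or ownership, and Procaccia et al. (2025) use a given metric on the alternatives. Our rule sees only the ballots, and a newcomer may do better than the original in some comparisons and worse in others. To our knowledge, no Condorcet rule was known whose spoiler loss tends to $0$ with $\alpha$.

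Combining the majority relation with a single ballot is an old idea. It appears in the tie-breaking of Zavist and Tideman (1989) and in the Smith Random Ballot (Molnar, 2026, who credits Venzke). Our stopping condition is reminiscent of the maximal chains of Banks (1985).

Finally, Pattanaik and Peleg (1986) derive random dictatorship from efficiency, independence of irrelevant alternatives, and the requirement that *no* entrant help another candidate. Dutta et al. (2001) prove a related deterministic theorem. We show that the requirement is needed only for entrants that are one swap from being perfect clones.

## 2 Preliminaries

We fix a countably infinite set of potential candidates. A *profile* $P=(\succ_1,\dots,\succ_n)$ assigns to each voter in $V=\{1,\dots,n\}$ a strict ranking, or *ballot*, of a finite nonempty set $C$ of candidates. We write $P_{-X}$ for the profile obtained by deleting the candidates in $X$. A nonempty set is an *interval* of a ballot if its members appear consecutively. A *prefix* is a possibly empty initial segment.

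The margin $M_{x,y}$ is the number of voters who prefer $x$ to $y$, minus the number who prefer $y$ to $x$. We say that $x$ *beats* $y$ if $M_{x,y}>0$. A *Condorcet winner* beats every other candidate. The *Smith set* is the smallest nonempty set whose members all beat all outsiders. A candidate is *dominated* by $x$ if every voter ranks it below $x$.

A *rule* $f$ maps each profile $P$ to a probability distribution $f(P)$ on its candidates. We say that $f$

- is *resolute* if it always gives probability $1$ to one candidate;
- is a *Condorcet rule* if it gives probability $1$ to the Condorcet winner whenever there is one;
- *follows the majority* if it does so on two-candidate profiles;
- is *Pareto efficient* if dominated candidates get probability $0$, and *Smith efficient* if candidates outside the Smith set do;
- is *independent of clones* if, whenever $K$ is an interval of every ballot, deleting some but not all members of $K$ preserves the probability of each candidate outside $K$.

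A rule is *anonymous* if it treats voters symmetrically, and *neutral* if it treats candidates symmetrically. A *random dictatorship* draws a voter according to fixed, possibly unequal weights and elects that voter's first choice.

## 3 Approximate Clones and the Spoiler Effect

**Definition 3.1.** For a nonempty $K\subseteq C$, let $\alpha_P(K)$ be the fraction of ballots of which $K$ is not an interval. We call $K$ a group of *$\alpha$-deletion clones* if $\alpha_P(K)\le\alpha$. Two candidates are *$\beta$-swap clones* if the average number of candidates ranked between them is at most $\beta$.

Two $\beta$-swap clones are also $\beta$-deletion clones, so our positive results cover both notions. Our negative results already hold for swap clones.

A *slate* of $K$ is a nonempty subset $K'\subseteq K$. Given a slate, we write $P'=P_{-(K\setminus K')}$ for the election in which the other members of $K$ do not run.

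**Definition 3.2.** The *spoiler loss* of $f$ at $\alpha\in[0,1]$ is
$$L_f(\alpha)=\sup\,\big[f(P')(K')-f(P)(K)\big],$$
where the supremum is over all profiles $P$, all groups $K$ with $\alpha_P(K)\le\alpha$, and all slates $K'$ of $K$.

The function $L_f$ is nonnegative and nondecreasing, and independence of clones gives $L_f(0)=0$. For a resolute rule, $L_f(\alpha)=0$ means that a winning group of $\alpha$-deletion clones still wins when more of its members run.

**Example 3.3.** For $k\ge1$, consider the profile
$$k+1:\ a\succ b\succ c\qquad k:\ c\succ b\succ a\qquad 1:\ b\succ c\succ a\qquad 1:\ c\succ a\succ b.$$
Here $a$ beats $b$, $b$ beats $c$, and $c$ beats $a$. Only one of the $2k+3$ voters separates $a$ and $b$. Without $a$, candidate $b$ wins by majority. With $a$, IRV eliminates $b$ and elects $c$. Hence IRV has spoiler loss $1$ for every $\alpha>0$. Electing the favorite Smith candidate of a random voter does not solve the problem, since $c$ then wins with probability almost $1/2$.

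Rules based on margins face a general obstacle. Call a three-candidate profile *cyclic* if each candidate beats exactly one other.

**Proposition 3.4.** *Suppose that $f$ follows the majority and depends only on the margins. Then $L_f(\alpha)\ge f(Q)(z)$ for every $\alpha>0$, every cyclic profile $Q$ and every candidate $z$. In particular, $L_f(\alpha)\ge1/3$.*

*Proof.* Add to $Q$ many copies of a ballot with $z$ last, and equally many copies of its reverse. The lottery is unchanged, and the other two candidates become $\alpha$-swap clones. One of them beats $z$, and so wins surely if the other withdraws. Together, they win with probability $1-f(Q)(z)$. ∎

Ranked Pairs and Schulze have a unique winner on a cycle with distinct margins. Maximal lotteries (Fishburn, 1984) give each candidate of a cycle a probability proportional to the margin between the other two, and this probability can be arbitrarily close to $1$. All three rules thus have spoiler loss $1$ for every $\alpha>0$.

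## 4 Bounding the Spoiler Effect

A candidate *challenges* a set $D$ if it beats every member of $D$. A challenger necessarily lies outside $D$. The empty set is challenged, $C$ is not, and every superset of an unchallenged set is unchallenged.

**Definition 4.1.** Let $w_i(P)$ be the last candidate of the shortest unchallenged prefix of $\succ_i$. The *Prefix Lottery* $\mathrm{PL}$ elects $w_i(P)$ for a uniformly random voter $i$.

Equivalently, let $A$ be the set of candidates that $i$ ranks above $w$. Then $w=w_i(P)$ if and only if $A$ is challenged and $A\cup\{w\}$ is not.

In a cyclic profile, every singleton is challenged and no pair is, so each ballot elects its second candidate. In Example 3.3, candidate $c$ therefore wins with probability only $1/(2k+3)$.

The key property is that a group is safe whenever the *drawn* ballot keeps it together, however the other voters rank it.

**Lemma 4.2.** *Let $K$ be an interval of $\succ_i$ and let $K'$ be a slate of $K$. If $w_i(P')\in K'$, then $w_i(P)\in K$.*

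*Proof.* Let $A$ be the set of candidates that $i$ ranks above $K$. Since $w_i(P')\in K'$, the set $A$ is challenged in $P'$ and $A\cup K'$ is not.

A challenger of $A$ in $P'$ still challenges $A$ in $P$. A challenger of $A\cup K$ in $P$ would lie outside $K$, so it would be present in $P'$ and would challenge $A\cup K'$ there. Thus, in $P$, the set $A$ is challenged and $A\cup K$ is not. The shortest unchallenged prefix therefore ends in $K$. ∎

**Theorem 4.3.** *For every profile $P$, every nonempty group $K$ and every slate $K'$ of $K$,*
$$\mathrm{PL}(P)(K)\ \ge\ \mathrm{PL}(P')(K')-\alpha_P(K).$$
*Hence $L_{\mathrm{PL}}(\alpha)\le\alpha$ for all $\alpha$.*

*Proof.* By Lemma 4.2, a voter $i$ with $w_i(P')\in K'$ and $w_i(P)\notin K$ does not rank $K$ as an interval. There are at most $\alpha_P(K)\,n$ such voters. ∎

Deleting outsiders cannot increase $\alpha_P(K)$. So for a party whose candidates are $\alpha$-deletion clones, fielding all of them is optimal up to $\alpha$, whichever candidates the other parties field.

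Random dictatorships have no spoiler loss at all, but they disregard majorities. The interest of Theorem 4.3 lies in its combination with the following properties.

**Theorem 4.4.** *The Prefix Lottery is anonymous, neutral and computable in polynomial time. Moreover:*

1. *It is Smith efficient, hence a Condorcet rule. Deleting a candidate outside the Smith set does not change the lottery.*
2. *It is Pareto efficient. Deleting a dominated candidate does not change the lottery.*
3. *It is independent of clones.*
4. *Suppose that voters and candidates lie in a metric space, and that voters rank candidates by increasing distance. Then the expected average distance from the voters to the winner is at most $7$ times that of the best candidate.*

*Proof.* Anonymity, neutrality and the running time are immediate. We prove (1)–(3) for each $w_i$ separately.

(1) Let $S$ be any nonempty set whose members beat all outsiders. A set disjoint from $S$ is challenged. If $D$ meets $S$, its challengers are exactly the members of $S$ that challenge $D\cap S$. Hence $w_i(P)=w_i(P_{-(C\setminus S)})$. Taking $S$ to be the Smith set of $P$ gives Smith efficiency. Applying the identity with the same $S$ to $P_{-y}$, for $y\notin S$, gives the second claim.

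(2) Let $u$ dominate $d$. Then $u$ beats every candidate that $d$ beats, and every candidate that beats $u$ beats $d$. We claim that a prefix $D$ is challenged in $P$ if and only if $D\setminus\{d\}$ is challenged in $P_{-d}$.

If $d$ challenges $D$, so does $u$, and this gives one direction. Conversely, let $z$ challenge $D\setminus\{d\}$ in $P_{-d}$. If $d\in D$, then $u\in D$, so $z$ beats $u$ and hence $d$. Thus $z$ challenges $D$. The claim implies $w_i(P)\ne d$ and $w_i(P)=w_i(P_{-d})$.

(3) Let $K$ be an interval of every ballot, and let $K'$ be a slate. All members of $K$ have the same margin against any given outsider. So a prefix disjoint from $K$ is challenged in $P$ if and only if it is challenged in $P'$. Likewise, a prefix containing $K$ is challenged in $P$ if and only if its restriction is challenged in $P'$. Whether a candidate outside $K$ is elected depends only on prefixes of these two kinds.

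(4) Write $\delta$ for the distance and $\operatorname{cost}(x)$ for the average distance from the voters to $x$. Let $o$ minimize the cost. If $z$ beats $o$, then $\delta(z,o)\le2\delta(j,o)$ for at least half of the voters $j$, so $\delta(z,o)\le4\operatorname{cost}(o)$.

Let $w=w_i(P)$, and let $A$ be the set of candidates above $w$ on ballot $i$. If $o\in A$, let $z$ be a challenger of $A$, and otherwise let $z=o$. In both cases $z\notin A$ and $\delta(z,o)\le4\operatorname{cost}(o)$. Hence
$$\delta(w,o)\le\delta(i,w)+\delta(i,o)\le\delta(i,z)+\delta(i,o)\le2\delta(i,o)+4\operatorname{cost}(o).$$
Since $\operatorname{cost}(w)\le\operatorname{cost}(o)+\delta(w,o)$, averaging over $i$ gives the factor $7$. ∎

The factor in (4) is known as the metric distortion. It grows without bound with the number of candidates for IRV (Skowron and Elkind, 2017), and for Ranked Pairs and Schulze (Kempe, 2020).

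### 4.1 Optimality of the bound

**Theorem 4.5.** *Let $f$ follow the majority. For all positive rationals with $\alpha_1+\alpha_2+\alpha_3=1$,*
$$L_f(\alpha_1)+L_f(\alpha_2)+L_f(\alpha_3)\ge1.$$
*Consequently, if $L_f(\alpha)\le\alpha$ for all $\alpha$, then $L_f(\alpha)=\alpha$ for all $\alpha$, and $f$ agrees with the Prefix Lottery on every cyclic profile.*

*Proof.* Let $P$ be cyclic, and let $\mu_z$ be the fraction of voters who rank $z$ second. The two candidates other than $z$ are $\mu_z$-swap clones. One of them beats $z$, and wins surely if the other withdraws. Therefore
$$f(P)(z)\le L_f(\mu_z).\tag{$*$}$$

Write $\alpha_j=k_j/N$ with positive integers $k_j$ and $N$. Start with two copies of each of the ballots $z_1\succ z_2\succ z_3$, $z_2\succ z_3\succ z_1$ and $z_3\succ z_1\succ z_2$. For each $j$, add $k_j-1$ pairs of mutually reversed ballots with $z_j$ second. The resulting profile is cyclic, has $2N$ voters, and satisfies $\mu_{z_j}=\alpha_j$. Summing $(*)$ gives the inequality.

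Now suppose that $L_f(\alpha)\le\alpha$ for all $\alpha$. The inequality forces $L_f(\alpha)=\alpha$ for every rational $\alpha\in(0,1)$. As $L_f$ is nonnegative and nondecreasing, equality holds on all of $[0,1]$. Finally, $(*)$ becomes $f(P)(z)\le\mu_z$. Both sides sum to $1$ over $z$, so they are equal. ∎

In particular, $L_{\mathrm{PL}}(\alpha)=\alpha$, and no rule that follows the majority satisfies $L_f(\alpha)\le c\alpha$ for all $\alpha$ with $c<1$.

The theorem also shows that the optimal bound is incompatible with monotonicity. Take two copies of each of $a\succ b\succ c$, $b\succ c\succ a$ and $c\succ a\succ b$, together with one ballot $c\succ b\succ a$. Raising $b$ to the top of the last ballot keeps the profile cyclic, and lowers the probability of $b$ from $3/7$ to $2/7$. This happens under every rule that follows the majority and attains the bound.

### 4.2 Uniqueness of the stopping point

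We next ask whether a ballot could be read in some other way. Consider profiles without pairwise ties. Call a resolute rule *chaired* if its winner depends only on the majority tournament and on the ballot of voter $1$.

**Theorem 4.6.** *On profiles without pairwise ties, $w_1$ is the only chaired Condorcet rule that has the property of Lemma 4.2 for $i=1$ and whose winner is unchanged by deleting a dominated candidate.*

*Proof.* We have shown that $w_1$ has these properties. Let $g$ be any rule that has them. Every tournament is the majority tournament of a profile with all winning margins equal to $2$ (McGarvey, 1953), and adding voter $1$ does not change that tournament. We may therefore specify an election by any tournament and any ballot.

Say that $u$ *covers $d$ from above* if $u$ is above $d$ on the ballot, $u$ beats $d$, and $u$ beats every candidate that $d$ beats. We first show that deleting such a $d$ preserves the winner, by realizing the election with $u$ dominating $d$.

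Treat $u\succ d$ as a single item whose internal order is never reversed. Whenever an item $p$ beats an item $q$ in all their comparisons, add the ballots $p\succ q\succ R$ and $\overleftarrow R\succ p\succ q$. Here $R$ lists the remaining items and $\overleftarrow R$ is its reverse. For each $z$ that loses to $u$ and beats $d$, add $u\succ z\succ d\succ R$ and $\overleftarrow R\succ u\succ z\succ d$. Covering excludes any other case. Together with the ballot of voter $1$, these ballots give the required profile.

Now let $w$ be the winner under $g$ in some election. Let $A$ be the set above $w$ on the ballot, and let $O=C\setminus A$.

*The set $A\cup\{w\}$ is unchallenged.* A challenger would be the Condorcet winner once the rest of the interval $O\setminus\{w\}$ withdrew. By the interval property, the winner would then lie in $O\setminus\{w\}$, a contradiction.

*The set $A$ is challenged.* Suppose not, and write $A=\{a_1,\dots,a_r\}$, where $r\ge1$. Insert new candidates $o_1,\dots,o_r$ between $A$ and $O$ on the ballot. Let $o_j$ beat all of $O$, every $o_k$ with $k>j$, and all of $A$ except $a_j$. By the interval property, the winner is still outside $A$.

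Each member of $O$ loses to some $a_j$, and is then covered from above by $o_j$. We can thus delete all of $O$. This leaves an election $E$ on $A\cup\{o_1,\dots,o_r\}$ whose winner is outside $A$.

We now show that the winner of $E$ is also in $A$. Introduce new candidates $b_1,\dots,b_r$, where $b_j$ beats $o_j$ and every $b_k$ with $k<j$, and loses to all other candidates. Let $E_j$ be the election with ballot $b_1\succ\dots\succ b_j\succ o_1\succ\dots\succ o_j$.

We claim that some $b_k$ wins $E_j$. For $j=1$, candidate $b_1$ is the Condorcet winner. For $j>1$, candidate $b_j$ covers $o_j$ from above in $E_j$. Deleting $o_j$ leaves $E_{j-1}$ with $b_j$ added to the interval of the $b_k$, so the claim follows by induction and the interval property.

Finally, add $A$ at the top of the ballot of $E_r$, with its order and comparisons as in $E$. By the interval property, the winner lies in $A\cup\{b_1,\dots,b_r\}$. Each $b_j$ is covered from above by $a_j$. Deleting them all gives $E$, with a winner in $A$. This is a contradiction.

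The two statements in italics give $w=w_1$. ∎

## 5 Deterministic Rules

When $\alpha$ is small relative to $1/m$, spoilers can be excluded with certainty and without a distinguished voter. The construction uses a Helly property of approximate clones, which follows from a standard three-point argument.

**Lemma 5.1.** *If $K_1,\dots,K_r$ intersect pairwise and $\alpha_P(K_j)<1/3$ for all $j$, then some candidate belongs to all of them.*

*Proof.* Take a counterexample with $r$ minimal, so that $r\ge3$. For $j=1,2,3$, choose a candidate $p_j$ that belongs to every set other than $K_j$. Then $p_j\notin K_j$, so these three candidates are distinct.

Some voter ranks each of $K_1,K_2,K_3$ as an interval. On this ballot, one of the $p_j$ lies between the other two, both of which belong to $K_j$. Hence $p_j\in K_j$, a contradiction. ∎

**Theorem 5.2.** *Let $m\ge3$ and $0\le\alpha<1/(3m-6)$. On profiles with at most $m$ candidates, there is a resolute, anonymous, polynomial-time Condorcet rule $f$ with $L_f(\alpha)=0$. For $m=3$, no resolute Condorcet rule has $L_f(1/3)=0$.*

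*Proof.* The last statement follows from the proof of Theorem 4.5, which uses only three candidates.

*The rule.* Call a nonempty set $D$ *cohesive* if $\alpha_P(D)\le\alpha(|D|-1)$. Every cohesive set has $\alpha_P(D)<1/3$, since either $D=C$ or $|D|\le m-1$. Call $D$ *strong* if some member of $D$ beats all candidates outside $D$. Any two strong sets intersect.

Fix an order on the potential candidates. The rule selects sets in stages, and $J$ denotes the intersection of all sets selected so far.

- In the initial stage, select all cohesive strong sets. The set $C$ is one of them.
- Then hold one stage for each $t\in C$, in the fixed order. In it, select all cohesive sets that contain $t$ and meet the set $J$ left by the previous stage.

The selected sets always intersect pairwise, so $J$ stays nonempty by Lemma 5.1. If $t$ belongs to the final $J$, then $\{t\}$ was selected at stage $t$. The final $J$ is therefore a singleton, and we elect its member.

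A Condorcet winner forms a cohesive strong singleton, so it is elected. The rule is anonymous. It runs in polynomial time because every cohesive set is an interval of some ballot.

*No spoilers.* Let $\alpha_P(K)\le\alpha$, let $K'\subsetneq K$ be a slate, and suppose that the winner $w$ of $P'$ lies in $K'$. The set $K$ is cohesive in $P$, and every set selected in $P'$ contains $w$. We use two observations.

(a) If $D$ is disjoint from $K$ and cohesive in $P$, then it is cohesive in $P'$. The same holds for being strong.

(b) If $D$ contains $w$ and is cohesive in $P'$, then $D\cup K$ is cohesive in $P$. The same holds for being strong.

Only cohesion in (b) needs an argument. Suppose that a voter ranks $D$ as an interval in $P'$, and $K$ as an interval in $P$. Both sets contain $w$, so each candidate outside $D\cup K$ is above both or below both. Hence
$$\alpha_P(D\cup K)\le\alpha(|D|-1)+\alpha\le\alpha(|D\cup K|-1).$$

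Run the rule on $P$ and $P'$ side by side, with intersections $J$ and $J'$. The run on $P'$ does nothing at the stages of $K\setminus K'$. We show by induction that, after each stage,

1. every set selected in $P$ meets $K$;
2. $J$ meets $K$;
3. $J\subseteq J'\cup K$.

For (1), suppose that a set $D$ disjoint from $K$ is selected in $P$. At the initial stage, (a) shows that $D$ is also selected in $P'$. At a later stage $t$, we have $t\in D$, so $t$ is present in $P'$. Moreover, $D$ meets the previous $J$, and hence the previous $J'$ by (3). So again $D$ is selected in $P'$. In both cases $w\in D\cap K$, a contradiction.

Statement (2) follows from (1) and Lemma 5.1, applied to the selected sets together with $K$.

For (3), let $D$ be selected in $P'$ at the current stage. By (b), $D\cup K$ is cohesive in $P$. At the initial stage it is also strong. At a later stage $t$, it contains $t$ and meets the previous $J$ by (2). So $D\cup K$ is selected in $P$. Intersecting over all such $D$, and using (3) for the previous stage, gives $J\subseteq J'\cup K$.

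At the end, $J\subseteq\{w\}\cup K=K$. ∎

Unlike the Prefix Lottery, this rule is not neutral, and we do not claim that it is Pareto or Smith efficient.

## 6 The Other Effects of Approximate Clones

Independence of clones also prevents an entrant from helping its own group, and from changing an outsider's probability in either direction. For Condorcet rules, none of these three guarantees has a counterpart of Theorem 4.3.

**Proposition 6.1.** *Let $f$ be a Condorcet rule and let $\beta>0$. Each of the following occurs with at most four candidates.*

1. *The entry of a $\beta$-swap clone raises the probability of its pair from $0$ to $1$, and lowers that of an outsider from $1$ to $0$.*
2. *The entry of a $\beta$-swap clone raises the probability of an outsider by at least $1/5$.*

*Proof.* For (1), we use the profile of Delemazure (2026, Theorem 4.2):
$$k:\ a\succ b\succ c\qquad k:\ c\succ b\succ a\qquad 1:\ a\succ c\succ b.$$
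For large $k$, candidates $a$ and $b$ are $\beta$-swap clones. Candidate $a$ is the Condorcet winner, while $c$ wins without $a$.

For (2), take a profile in which $a$ beats $b$ and $d$, $b$ beats $c$ and $d$, $d$ beats $c$, and $c$ beats $a$. Add equally many copies of $a\succ b\succ c\succ d$ and of its reverse, so that $\{a,b\}$, $\{b,c\}$ and $\{c,d\}$ are pairs of $\beta$-swap clones. Suppose that every gain of an outsider is less than $1/5$.

Deleting $a$, a clone of $b$, makes $b$ the Condorcet winner. So $c$ and $d$ each have probability less than $1/5$. Deleting $c$, a clone of $d$, makes $a$ the Condorcet winner. So $b$ has probability less than $1/5$. Deleting $d$ and then $b$, each a clone of $c$, makes $c$ win. So $a$ has probability less than $2/5$. The four probabilities sum to less than $1$, a contradiction. ∎

Giving up the Condorcet criterion does not make room for many rules under which outsiders never gain. Fix the electorate $V$, and call two candidates *one-swap clones* if they are $1/n$-swap clones. Thus they are adjacent on every ballot except possibly one, on which a single candidate separates them.

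**Theorem 6.2.** *Let $f$ be a Pareto efficient rule, defined for the electorate $V$ on all finite nonempty sets of potential candidates. The following are equivalent.*

1. *For every profile $P$, all one-swap clones $x,y$ and every $z\notin\{x,y\}$, we have $f(P)(z)\le f(P_{-y})(z)$.*
2. *The rule $f$ is a random dictatorship.*

*In particular, a resolute, Pareto efficient rule satisfies (1) only if it is a dictatorship.*

*Proof.* Deleting $y$ cannot cost $z$ a first place, so (2) implies (1). Assume (1).

*Step 1: deleting a dominated candidate does not change the lottery.* Fix a profile $Q$ on $C$. We may assume $|C|\ge2$, since otherwise efficiency suffices. For $a\in C$, an *$a$-extension* adds to $Q$ one new candidate dominated by $a$. By efficiency, its lottery is a distribution on $C$.

Consider two $a$-extensions with distinct new candidates $d$ and $d'$. Suppose that these occupy the same position on every ballot, except possibly one on which their positions differ by one. The two extensions can be merged into a profile $R$ in which $d$ and $d'$ are one-swap clones, both dominated by $a$. Then $f(R)$ is a distribution on $C$. By (1), it is pointwise at most $f(R_{-d})$ and at most $f(R_{-d'})$, so the three lotteries are equal.

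Such moves let us rename the new candidate and lower it to the bottom of every ballot, where it is dominated by every $a\in C$. Hence all extensions of $Q$ by a dominated candidate have the same lottery $q$.

Given $z\in C$, choose $a\ne z$ and put the new candidate immediately below $a$ on every ballot. Then (1) gives $q(z)\le f(Q)(z)$. As this holds for all $z$, we have $q=f(Q)$.

*Step 2: $f(P)(z)\le f(P_{-y})(z)$ for all distinct $y,z$.* Let $P_1$ result from lowering $y$ by one place on one ballot and giving it a new name $y_1$. Merge $P$ and $P_1$ into a profile $R$, with $y$ immediately above $y_1$ on all other ballots. Then $y$ dominates $y_1$, and they are one-swap clones. By Step 1 and (1),
$$f(P)(z)=f(R)(z)\le f(R_{-y})(z)=f(P_1)(z).$$
Repeat until the moving candidate is last on every ballot, and then delete it by Step 1.

*Step 3: $f$ is a random dictatorship.* We have reached the setting of Pattanaik and Peleg (1986), and give a direct argument for completeness.

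Let $\pi_{ab}(S)$ be the probability of $a$ in the election on $\{a,b\}$ in which exactly the voters of $S$ prefer $a$. Insert a new candidate $b'$ immediately below $b$ on every ballot. Deleting $b'$ by Step 1, and $b$ by Step 2, shows that $\pi_{ab}(S)\le\pi_{ab'}(S)$. By symmetry, equality holds.

Since $\pi_{ab}(S)=1-\pi_{ba}(V\setminus S)$, the first name is irrelevant as well. We obtain a single function $\pi$, with $\pi(V)=1$ and $\pi(S)+\pi(V\setminus S)=1$.

In an arbitrary profile $P$, let $S_x$ be the set of voters who rank $x$ first. Add a candidate $d$ that is second on the ballots of $S_x$ and first on the others. It dominates every original candidate other than $x$. By Steps 1 and 2,
$$f(P)(x)\ge\pi(S_x).\tag{$**$}$$

Partition $V$ into three possibly empty sets $S_1,S_2,S_3$, voting $a\succ b\succ c$, $b\succ c\succ a$ and $c\succ a\succ b$, respectively. Exactly the voters of $S_1$ prefer $a$ to $c$, so Step 2 and $(**)$ show that $a$ has probability $\pi(S_1)$. Similarly, $b$ and $c$ have probabilities $\pi(S_2)$ and $\pi(S_3)$. Therefore
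$$\pi(S_1)+\pi(S_2)=1-\pi(S_3)=\pi(S_1\cup S_2).$$
So $\pi$ is a probability measure on $V$. Both sides of $(**)$ then sum to $1$ over $x$, and equality holds. Thus $f$ is the random dictatorship with weights $\pi(\{i\})$. ∎

With perfect clones in place of one-swap clones, condition (1) holds for every rule that is independent of clones. A single swap on a single ballot is therefore what forces dictatorship.

## 7 Discussion and Further Remarks

Independence of clones combines four one-sided guarantees: the group neither gains nor loses, and an outsider neither gains nor loses. For Condorcet rules, exactly one of them extends to approximate clones with an error that vanishes with $\alpha$. It is the one that motivated the axiom, namely that similar candidates should not ruin each other's chances. The Prefix Lottery provides it at the best possible linear rate, and uses chance only when there is no Condorcet winner.

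Two questions remain open. First, Theorem 4.5 does not exclude a rule that does better for small $\alpha$ and worse for large $\alpha$. Theorem 5.2 gives such a rule when the number of candidates is bounded, but we do not know whether a resolute Condorcet rule can have zero spoiler loss up to a threshold independent of $m$. Second, the optimal bound rules out monotonicity. It would be interesting to know whether a monotone Condorcet rule can achieve spoiler loss $O(\alpha)$.
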